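# Online Data Offloading with Deadlines Is Strictly Harder than Online Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile user holds indivisible data items with sizes and deadlines, and meets WiFi opportunities of limited capacity online. The goal is to maximize the offloaded volume. Gao et al. stated a competitive ratio of 2 for this problem, and we ask how far that ratio can be lowered. The natural target is the online matching ratio $e/(e-1)\approx1.582$, which is optimal if no opportunity can carry two items. We prove that this target is unattainable in general. On worst-case encounter sequences, every randomized algorithm has ratio at least $e/(e-1)+10^{-26}$, even if item sizes lie in a fixed bounded range. If items also have release times, the lower bound rises to $1.603$. We also show that the optimal deterministic ratio is exactly 2, and that the online algorithm of Gao et al. has ratio exactly 3.

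**Index Terms**—mobile data offloading, competitive analysis, randomized lower bounds, multiple subset sum.

## 1 Introduction

Delay-tolerant uploads can be moved from the cellular network to the WiFi access points that a user happens to pass. Each contact carries a limited volume, and an item that reaches its deadline must use the cellular network. At every contact, the user must choose items without knowing which contacts will follow.

Gao et al. [1] modeled this as a multiple knapsack problem in which the items are known and the knapsacks appear online. They proposed a greedy algorithm, NDO, and stated that it is 2-competitive against a scheduler that foresees all encounters. In this paper, we study the limits of all online algorithms in their model.

There is good reason to expect the answer $e/(e-1)$. Randomization improves online matching from 2 to exactly this value [2], [3], and the same value is attainable in another offloading model [4]. To our knowledge, it is also the best lower bound that earlier work gives here, through the convex matching instances of Feng et al. [5]. No argument that also applies to fractional algorithms can give more (Section 6).

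We show that indivisibility makes the problem strictly harder. The difficulty is that the adversary has little control over what a contact can carry. It chooses only a time and a capacity, and every unexpired item that fits is available. Our contributions are as follows:

- In the model of [1], every randomized algorithm has competitive ratio at least $e/(e-1)+10^{-26}$ (Theorem 2). This is our main result. The constant is not optimized; the point is the separation.
- If items also have release times, known in advance, the ratio is at least $1.603$ (Theorem 3).
- The optimal deterministic ratio is 2, while NDO has ratio 3 (Theorem 1). Thus Theorem 4 of [1] does not hold as stated, but its constant is the right one for deterministic algorithms.

Section 2 gives the model. Sections 3 and 4 treat deterministic and randomized algorithms, and Section 5 adds release times. Section 6 identifies two settings where $e/(e-1)$ is exact. Section 7 reviews related work, and Section 8 concludes.

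## 2 Model and Problem Formulation

### 2.1 Offloading Model

An instance has items $d_i=\langle s_i,t_i\rangle$, $1\le i\le n$, with size $s_i$ and deadline $t_i$. It also has a finite list of opportunities $w_j=\langle\tau_j,p_j,q_j\rangle$, with distinct times $\tau_j$, estimated access probabilities $p_j$ and capacities $q_j$. Write $s(X)$ for the total size of a set $X$ of items. The set is *feasible* for $w_j$ if $s(X)\le q_j$ and all its deadlines are at least $\tau_j$.

***Definition 1.*** [*Online Algorithm*] A *trace* is the set of opportunities actually encountered. An online algorithm knows the instance and learns the trace in time order. At each encounter, it irrevocably sends a feasible set of unsent items.

### 2.2 Problem Formulation

Let ALG be the total size sent by the algorithm. Let OPT be the largest total size that can be sent when the trace is known in advance.

***Definition 2.*** [*Competitive Ratio*] An algorithm is $\rho$-competitive if $\mathrm{OPT}\le\rho\,\mathbb E[\mathrm{ALG}]$ for every instance and every fixed trace. The expectation is over the algorithm's coins, and running time is unrestricted.

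As in [1, Section 4.3], the comparison is made trace by trace. It is not averaged using the $p_j$.

Our lower bounds describe a random sequence of (time, capacity) pairs with finite support. The list of opportunities consists of all pairs that can occur, with $p_j=1/2$ and with equal times slightly perturbed. Since this list is fixed, missed opportunities reveal nothing beyond what the encountered ones reveal. By Yao's principle, it suffices to bound deterministic algorithms on the random trace.

***Definition 3.*** [*Chain*] The items form a *chain* if $s_1<\dots<s_n$ and $t_i=i$. *Slot* $i$ is the time interval $(i-1,i)$, during which exactly $d_i,\dots,d_n$ are unexpired.

Successive encounters within a slot occur at fixed increasing times, so their timing says nothing about the future. Throughout, $\gamma=1-1/e$.

## 3 Deterministic Data Offloading

At each encounter, NDO scans the unsent, unexpired items in deadline order, ignoring those larger than the capacity. It selects an item if the item fits. Otherwise, it collects selected items, smallest first, until their removal would make room. It swaps them for the new item if this increases the load.

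***Theorem 1.*** The optimal deterministic competitive ratio is 2. The competitive ratio of NDO is exactly 3.

*Proof*: Let $U_j$ be the set of items that an optimal solution sends at $w_j$ and the algorithm never sends. Then
$$\mathrm{OPT}\le \mathrm{ALG}+\sum_j s(U_j).\tag{1}$$
An algorithm that always sends a feasible set of maximum total size sends at least $s(U_j)$ at $w_j$. Hence it is 2-competitive.

For the lower bound, take a chain with sizes $1$ and $1+\varepsilon$, and present capacity $1+\varepsilon$ in slot 1. If the algorithm sends $d_2$, follow with capacity $1+\varepsilon$ in slot 2. Otherwise, follow with capacity 1 in slot 1. In both cases, $\mathrm{ALG}\le1+\varepsilon$ and $\mathrm{OPT}=2+\varepsilon$.

Now consider NDO. If $U_j\ne\emptyset$, then some item of size at most $q_j$ did not fit when it was scanned. Its size and the load at that moment sum to more than $q_j$. After that step the load is at least each of these two numbers, and it never decreases. So NDO sends more than $q_j/2\ge s(U_j)/2$, and (1) gives ratio 3.

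For tightness, take sizes $k+1,k,k,k+2$ with deadlines $1,2,3,4$, where $k\ge2$. Present capacity $2k$ at time 1 and capacity $k+2$ at time 4. At time 1, NDO selects $d_1$, rejects $d_2$ and $d_3$, and swaps $d_1$ for $d_4$. Thus $\mathrm{ALG}=k+2$, while $\mathrm{OPT}=3k+2$. ■

## 4 Randomized Data Offloading

***Theorem 2.*** There are chains with sizes in $[1,\,1.3\cdot10^6]$ and arbitrarily large total size $\Sigma$, together with lists of opportunities, for which the following holds. For every randomized online algorithm, some trace has
$$\mathrm{OPT}=\Sigma\qquad\text{and}\qquad \mathbb E[\mathrm{ALG}]\le(\gamma-10^{-26})\,\Sigma .$$
Hence the competitive ratio is at least $e/(e-1)+10^{-26}$, even if an additive constant is allowed.

### 4.1 The Basic Idea

Consider a seller of one item who faces rising prices in $[0,1]$ that stop at an unknown moment. This seller can be forced to earn $1/e$ less than a clairvoyant one [6]. We design a game in which a seller of two indivisible items loses more than $2/e$. Early offers reward selling the items together, and a later offer rewards having kept exactly one. A fractional seller can sell half of the pair and keep half of each item. A randomized seller cannot imitate this.

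The game charges a fee for each sale, and we need many independent copies of it. Offloading has no fees, and it cannot hide the items of later copies. We solve both problems with large items.

Each opportunity has room either for a large *companion* together with items of the current game, or for a slightly larger *rival*. Giving up the rival acts as the fee. A final matching stage makes each unit of a large item sent early worth about $\gamma$. An item taken from a later game is worth slightly less, so filling the opportunity with such items does not pay.

### 4.2 Tree Traces

The final stage uses the triangular instance of [2] in a recursive form, following the idea of [5].

Fix $r\ge2$ and let $\alpha=1-1/r$. View $r^H$ consecutive chain items as the leaves, in order, of a complete $r$-ary tree of depth $H$. A *probe* of a node with leaves $d_i,\dots,d_{i'}$ is an opportunity in slot $i$ with capacity $s_{i'}$. We use only trees whose item sizes differ by a factor less than 2. A probe can therefore carry any one leaf of its node, and nothing else.

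A *tree trace* visits the root, where visits are defined as follows:

- To visit an internal node at depth $h$, issue $r^{H-h-1}$ probes of it. Then drop one uniformly random child, and visit the other children from left to right.
- To visit a leaf, issue one probe of it.

The slots of the probes never decrease, so this is a valid trace. An offline solution sends every item: the leaves of a dropped child use the parent's probes, and each visited leaf uses its own probe. We need three immediate facts:

- **(T1)** Exactly $r^H\alpha^H$ leaves are visited.
- **(T2)** Exactly $r^H\alpha^h/r$ probes are issued at depth $h<H$.
- **(T3)** Given the history up to a probe at depth $h$, each leaf of the probed node is eventually visited with probability $\alpha^{H-h}$.

A *block* is a tree with $H=r$. Write $T=r^r$ and $G=1-\alpha^r$. Note that $G$ decreases to $\gamma$ as $r\to\infty$.

***Lemma 1.*** Suppose that $b$ items of a block are sent before its tree trace starts. Then the expected number of its items ever sent, including these, is at most $G(T+b)$.

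*Proof*: Count every visited leaf as sent, and add the sent items that are not visited. By (T1)–(T3), the expectation is at most
$$T\alpha^r+b(1-\alpha^r)+\sum_{h=0}^{r-1}\frac{T\alpha^h}{r}\bigl(1-\alpha^{r-h}\bigr)=T\alpha^r+bG+TG-T\alpha^r .\qquad■$$

### 4.3 A Selling Game with Two Items

A seller owns items $a$ and $b$ and receives offers one at a time. An offer has a family of allowed sets and a fee $v$. The seller may decline, or may sell a nonempty allowed set $S$ of items it still owns and earn $|S|-v$. Table 1 lists the $K=1204$ possible offers. Its last two columns are used in Section 4.4.

TABLE 1. The offers and their implementation in game $g$.

| Offer | Allowed sets | Fee | Slot | Room $\theta$ |
|---|---|---|---|---|
| $\mathsf{Pair}_x$, $450\le x\le750$ | $\{a\},\{b\},\{a,b\}$ | $2(1-300/x)$ | $2g-1$ | $s_{2g-1}+s_{2g}$ |
| $\mathsf{Either}$ | $\{a\},\{b\}$ | $0$ | $2g-1$ | $s_{2g}$ |
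| $\mathsf A_x$, $300\le x\le750$ | $\{a\}$ | $1-300/x$ | $2g-1$ | $s_{2g-1}$ |
| $\mathsf B_x$, $300\le x\le750$ | $\{b\}$ | $1-300/x$ | $2g$ | $s_{2g}$ |

Let $X$ and $Y$ be independent and uniform on $\{1,\dots,750\}$. Independently, choose one of two scenarios:

- *Joint*, with probability $1/5$. Offer $\mathsf{Pair}_x$ for $x=750,749,\dots,\max(X,450)$. If $X\le400$, continue with $\mathsf{Either}$, and then with one of $\mathsf A_{300}$ and $\mathsf B_{300}$, chosen by a fair coin.
- *Separate*, with probability $4/5$. Offer $\mathsf A_x$ for $x=750,\dots,\max(X,300)$, and then $\mathsf B_x$ for $x=750,\dots,\max(Y,300)$.

Let $\lambda=28/75$. The construction depends on the fact that $\lambda-1/e>0.0054$.

***Lemma 2.*** (i) A clairvoyant seller can always sell both items, with revenue $R$ satisfying $\mathbb E[R]\ge 4/5+2/e+0.002$.

(ii) An online seller who starts with only $2-y$ of the items, $y\in\{0,1,2\}$, has expected revenue at most $4/5-\lambda y$.

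*Proof*: (i) In the joint scenario with $X\le400$, sell one item at each of the last two offers, paying no fee. In the joint scenario with $X>400$, sell both at the last offer. In the separate scenario, sell each item at its last offer. The expected revenues in the two scenarios are
$$2\cdot\frac{400}{750}+\frac43\cdot\frac{50}{750}+\frac45\sum_{x=451}^{750}\frac1x
\qquad\text{and}\qquad
\frac45+\frac45\sum_{x=301}^{750}\frac1x .$$
The sums exceed $\ln(751/451)>0.5099$ and $\ln(751/301)>0.9142$, respectively. Hence $\mathbb E[R]>1.53778>4/5+2/e+0.002$.

(ii) We may assume that the seller is deterministic and is told the scenario. During a run of offers with decreasing $x$, the seller learns only that the run continues. It therefore follows a fixed plan for that run. The offer with index $x$ occurs with probability $x/750$.

In the separate scenario, planning to sell an item at index $x$ earns $(x/750)(300/x)=2/5$ in expectation.

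In the joint scenario, planning to sell both items at $\mathsf{Pair}_x$ earns $4/5$. Planning to sell one item there earns $(600-x)/750\le1/5$. The last two offers occur with probability $8/15$, so keeping one item for them earns at most $8/15$. Keeping both earns at most $(8/15)(3/2)=4/5$, because the item left after a sale at $\mathsf{Either}$ is requested with probability $1/2$. Since $1/5+8/15<4/5$, a seller with two items earns at most $4/5$ in this scenario. A seller with one item earns at most $8/15$.

Averaging over the scenarios gives $4/5$ for $y=0$. For $y=1$ it gives $\frac15\cdot\frac8{15}+\frac45\cdot\frac25=4/5-\lambda$. For $y=2$, the revenue is $0\le4/5-2\lambda$. ■

### 4.4 The Detailed Construction

Number the offers $k=1,\dots,K$, and let $v_k$ be the fee of offer $k$. Fix $r$ so that $G\le\gamma+10^{-26}$. Put
$$L_k=500(K+k),\qquad \Lambda=L_K+3,\qquad \kappa=10^{-13},$$
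and let $N$ be any positive multiple of $T/\kappa$. Note that $K\Lambda<1.45\cdot10^9$.

**Items.** There are $2N$ *small* items, of nominal size 1. For each $k$, there are also two classes of *large* items:

- the *companions* of $k$, of nominal size $L_k$;
- the *rivals* of $k$, of nominal size $L_k+v_k/G<L_k+2$.

Each class has $N/\kappa$ items and is divided into blocks of $T$ consecutive items.

Let $n$ be the total number of items and let $\delta=10^{-4}/n^2$. The small items come first, with $s_i=1+i\delta$. The classes follow in order of nominal size, with ties broken arbitrarily. The large items receive strictly increasing perturbations in $(0,\delta)$. With $t_i=i$, the items form a chain, and all perturbations together sum to at most $10^{-4}$.

**Stage 1.** For $g=1,\dots,N$, draw an independent selling game with $a=d_{2g-1}$ and $b=d_{2g}$. When offer $k$ occurs, present an opportunity of capacity
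$$L_k+\delta+\theta,$$
with the slot and room $\theta$ given in Table 1.

This opportunity can carry a companion of $k$ together with any allowed set. Since $v_k/G\le\theta$, it can instead carry a rival of $k$. We say that it *requests* a companion of $k$ if the clairvoyant seller of Lemma 2 sells at this offer. Otherwise, it requests a rival of $k$. Let $n_C\le N$ be the number of requests for class $C$.

**Stage 2.** In each class $C$, withhold a uniformly random set of $\lfloor n_C/T\rfloor$ blocks. Present independent tree traces for all other blocks, in chain order.

On every trace, $\mathrm{OPT}=\Sigma$. The small items are sent as the clairvoyant seller sells them, the withheld items use the opportunities that request their class, and the other blocks use their tree traces.

### 4.5 Performance Analysis

Fix a deterministic algorithm, and consider the opportunity for offer $k$ of game $g$. Suppose that the algorithm sends a set $S$ of items of game $g$, together with $f$ items of later games. The capacity is below $L_k+3<2L_1$, so it sends at most one large item. Let $\ell$ be the nominal size of that item, or $0$ if there is none. Define
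$$\text{score}=|S|+(1-\lambda)f+G\ell-(GL_k+v_k).\tag{2}$$

***Lemma 3.*** If the score is positive, then $S$ is a nonempty allowed set of offer $k$, and the score equals $|S|-v_k$.

*Proof*: Large items with index greater than $k$ do not fit. Three cases remain.

*Case 1: $\ell=L_k$.* The remaining room lies strictly between $\theta$ and $\theta+\delta$. Items of earlier games have expired, and consecutive small sizes differ by $\delta$. Thus the nonempty sets of small items that fit are the allowed sets and, for a $\mathsf{Pair}$ offer only, single items of later games.

If $f=0$, the score is $|S|-v_k$, and $S$ is empty or allowed. If $f=1$, then $S=\emptyset$ and the score is $1-\lambda-v_k\le47/75-2/3<0$.

*Case 2: $\ell=L_k+v_k/G$ with $v_k>0$.* For a $\mathsf{Pair}$ offer, $\theta+\delta<2.001$ and $v_k/G>1.04$. For any other offer, $\theta+\delta<1.001$ and $v_k/G>1/301$. In both cases the remaining room is less than 1. No small item fits, and the score is 0.

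*Case 3: $\ell\le L_k-498$.* This covers all lower indices and $\ell=0$. We have $|S|\le2$ and $|S|+f\le L_k+3-\ell$. Hence the score is at most
$$2\lambda+(1-\lambda)(L_k+3-\ell)-G(L_k-\ell)=3-\lambda-(G-1+\lambda)(L_k-\ell).$$
Since $G-1+\lambda\ge\lambda-1/e>0.0054$, this is below $2.63-0.0054\cdot498<0$. ■

*Proof of Theorem 2*: Let $z$ be the number of small items sent. Let $b_C$ be the number of items of class $C$ sent in Stage 1, and let $\ell_C\le\Lambda$ be the nominal size of that class.

First, condition on Stage 1. The blocks of $C$ that are not withheld contain at most $|C|-n_C+T$ items. Each item lies in a withheld block with probability at most $N/|C|=\kappa$. By Lemma 1, the expected number of items of $C$ ever sent is at most
$$G(|C|-n_C+T)+(G+\kappa)b_C .$$
There are $2K$ classes, and $\sum_Cb_C\le KN$. Weighting by size and adding 1 for the perturbations gives
$$\mathbb E[\mathrm{ALG}]\le G\sum_C\ell_C|C|+\mathbb E[Z]+2K\Lambda T+\kappa K\Lambda N+1,\tag{3}$$
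where $Z=z+G\sum_C\ell_C(b_C-n_C)$.

Second, we split $Z$ among the games. For game $g$, let $R_g$ be the clairvoyant revenue and $V_g$ the sum of the algorithm's scores. Let $y_g$ be the number of items of game $g$ sent during earlier games. The clairvoyant seller pays fees totaling $2-R_g$. With unlabeled sums running over the opportunities of Stage 1, we have
$$G\sum_C\ell_Cn_C=\sum(GL_k+v_k)-\sum_g(2-R_g),$$
$$z=\sum\bigl(|S|+(1-\lambda)f\bigr)+\lambda\sum_gy_g,\qquad \sum_C\ell_Cb_C=\sum\ell .$$
By (2), it follows that
$$Z=\sum_{g=1}^N\bigl(V_g+\lambda y_g+2-R_g\bigr).\tag{4}$$

Third, condition on the games before $g$. The algorithm defines an online seller who starts with $2-y_g$ items and sells $S$ whenever the score is positive. By Lemma 3, these sales are legal and earn at least $V_g$. Game $g$ is independent of the earlier games, so Lemma 2(ii) gives $\mathbb E[V_g+\lambda y_g]\le4/5$. With Lemma 2(i) and (4), this yields
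$$\mathbb E[Z]\le N(2-2/e-0.002)\le 2GN-0.002N .$$

Finally, since $T\le\kappa N$, the last three terms of (3) sum to less than $0.001N$. Also, $2N+\sum_C\ell_C|C|\le\Sigma\le3\cdot10^{22}N$. Therefore
$$\mathbb E[\mathrm{ALG}]\le G\Sigma-0.001N\le(G-3\cdot10^{-26})\Sigma\le(\gamma-10^{-26})\Sigma .$$
Averaging over the coins of a randomized algorithm gives a fixed trace with the same bound. The range of sizes does not grow with $N$, and $N$ can be arbitrarily large. ■

## 5 Extension

### 5.1 The Extended Problem

Data may also be produced while the user is moving. We therefore give each item a release time, known in advance, before which it cannot be sent. Release times hide later items directly, so companions are no longer needed and the gap becomes much larger.

***Theorem 3.*** With release times, every randomized online algorithm has competitive ratio at least $1.603$.

### 5.2 The Construction

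Let $r$ be large, and choose $H=H(r)$ so that $\alpha^H\to3/8$ as $r\to\infty$. Take a tree of $n_0=r^H$ *main* items, released at time 0, with sizes in $(1,1+\delta)$. For $h<H$, put
$$u_h=1-\alpha^{H-h},\qquad \beta_h=\min(1,2u_h),\qquad \pi_h=\frac{\beta_h-u_h}{G\beta_h}.$$
We have $0<\pi_h<1$, because $0<\beta_h-u_h\le\beta_h/2$ and $G>1/2$.

Give every potential probe at depth $h<H$ its own $J$ *private blocks*. Each is a chain of $T$ items with sizes just below $\beta_h/T$, so a whole block fits in the probe. Choose $\delta$ smaller than every private item. A probe that carries a main item then carries nothing else.

Each private block has its own time interval inside the slot of its probe. These intervals are disjoint and follow the preorder of the tree. A block is released at the start of its interval, and its deadlines and slots are scaled to lie within the rest of that interval.

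Now run the tree trace of the main items, replacing each probe at depth $h<H$ by up to $J$ *rounds*:

1. Present the probe at the release time of its next private block. We say that this block is *offered*.
2. With probability $\pi_h$, present an independent tree trace of that block and end the rounds. Otherwise, let the block expire and go to the next round.

If all $J$ coins fail, present the probe once more, at a time when no private block is available. The tree trace of a private block cannot carry main items, since its capacities are below 1.

### 5.3 Performance Analysis

*Proof of Theorem 3*: We use nominal sizes 1 and $\beta_h/T$, since the perturbations can be arbitrarily small. Let $M$ be the total size of the offered blocks, and let $\mu=\mathbb E[M]/n_0$.

An offline solution uses the last copy of each probe for a main item, as in Section 4.2. It uses every earlier copy for the block offered there. A block whose coin succeeds is sent through its own tree trace. Thus
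$$\mathbb E[\mathrm{OPT}]\ge n_0(1+\mu).\tag{5}$$

For an online algorithm, count all $n_0\alpha^H$ visited main items as sent. Credit each round with the volume ever sent from its block. Also credit it with the main item sent at its probe, if that item is not visited.

If the algorithm sends no main item in a round at depth $h$, the credit is at most $\beta_h$. If it sends one, the block is untouched when the coin is tossed. By (T3) and Lemma 1, the expected credit is then at most $u_h+\pi_hG\beta_h=\beta_h$.

An extra probe occurs with probability $(1-\pi_h)^J$, which is at most $1/r$ for large $J$. Hence
$$\mathbb E[\mathrm{ALG}]\le n_0(\alpha^H+\mu+1/r).\tag{6}$$

It remains to bound $\mu$. A probe has at most $1/\pi_h$ rounds in expectation. Moreover, $\beta_h/\pi_h=G\,\psi(\alpha^{H-h})$, where $\psi(c)=1/c$ for $c\le1/2$ and $\psi(c)=4(1-c)$ for $c\ge1/2$. By (T2),
$$\mu\le G\sum_{h=0}^{H-1}(\alpha^h-\alpha^{h+1})\,\psi\!\left(\frac{\alpha^H}{\alpha^h}\right).$$
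As $r\to\infty$, the right side converges to
$$\gamma\int_{3/8}^1\psi\!\left(\frac3{8x}\right)dx=\gamma\left(\frac{25}{12}-\frac32\ln2\right)<0.66 .$$
The function $(1+\mu)/(3/8+\mu)$ is decreasing in $\mu$, and $1.66/1.035>1.6038$. For large $r$, (5) and (6) therefore give $\mathbb E[\mathrm{OPT}]>1.603\,\mathbb E[\mathrm{ALG}]$. ■

## 6 Comparison with Two Easier Problems

Theorems 2 and 3 need both indivisibility and opportunities that carry several items. We confirm this using known methods.

In the *time-sharing relaxation*, the algorithm chooses at each encounter a convex combination $x$ of indicator vectors of feasible sets. It sends the fraction $x_i$ of item $d_i$, up to a total fraction of 1. The benchmark OPT is unchanged.

***Theorem 4.*** With or without release times, the optimal ratio is exactly $e/(e-1)$:

- (a) for randomized algorithms, if no opportunity can carry two items;
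- (b) in the time-sharing relaxation.

*Proof*: Both lower bounds follow from Lemma 1, applied to one block of nearly equal items. Its proof is linear in the amounts sent, so it also covers fractions.

Setting (a) is a case of online bipartite matching with weights on the offline vertices. For that problem, a randomized algorithm earns in expectation a $\gamma$ fraction of the optimal weight [3].

For (b), we use the standard water-filling argument [7], [8]. Let $y_i$ be the fraction of $d_i$ already sent, and let $F(y)=y-e^{y-1}$. Choose $x$ to maximize $\sum_is_iF(y_i+x_i)$, and put $y'=y+x$. Feasibility is closed under subsets and $F$ decreases beyond 1, so $y_i'\le1$.

Let $O_j$ be the optimal solution's set at this encounter, and let $Y_i$ be the final fractions. Concavity of $F$ and first-order optimality of $x$ give
$$\sum_is_i\bigl(F(y_i')-F(y_i)\bigr)\ge\sum_is_ix_iF'(y_i')\ge\sum_{i\in O_j}s_iF'(y_i')\ge\sum_{i\in O_j}s_i(1-e^{Y_i-1}).$$
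Summing over the encounters and rearranging,
$$\sum_is_iY_i\ge\sum_is_i(e^{Y_i-1}-1/e)+\sum_j\sum_{i\in O_j}s_i(1-e^{Y_i-1})\ge\gamma\,\mathrm{OPT}.\qquad■$$

## 7 Related Work

The model and NDO are due to Gao et al. [1]. Deng and Hou [4] study online offloading from the side of the access points, and achieve the fraction $1-1/e$ when demands are large. The upper bound of 2 in Theorem 1 is the classical greedy argument [9].

For online matching, Karp et al. [2] established the optimal fraction $1-1/e$, and Aggarwal et al. [3] extended it to vertex weights. Feng et al. [5] showed that it remains optimal for interval neighborhoods, by recursively replacing the vertices of the triangular instance with blocks. Our tree traces use their idea. On their own, they stop at $e/(e-1)$.

The closest result in spirit is that of Panigrahi and Zhang [10], who show that online budgeted allocation cannot attain $1-1/e$. They also combine a local gadget with the triangular instance. Their gadget uses several bid values and lets the adversary choose which advertisers bid. In offloading, an item always has the same value, and an opportunity cannot exclude an unexpired item that fits. Our gadget instead exploits the correlation between items sent together, and the companions and rivals enforce it using only times and capacities.

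The runs of rising prices in our game discretize the equal-revenue distribution behind the $1/e$ regret bound of Bergemann and Schlag [6].

## 8 Conclusion

The ratio 2 stated in [1] is the best possible for deterministic algorithms, although NDO does not attain it. Randomization cannot bring the ratio down to that of online matching. The gap we prove is $10^{-26}$ with deadlines alone and more than $0.02$ with release times. We have not determined the exact randomized ratio in either model.
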